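# On the Memory of the Nonmonotone Line Search for the Barzilai–Borwein Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone line search is attached to the Barzilai–Borwein (BB) gradient method in the hope that it will leave the BB steplength alone near a solution. This paper determines how many function values the line search must remember to guarantee this. We show first that, on strictly convex quadratics, the BB method is Q-linearly convergent in an explicit norm of two consecutive iterates. Let the spectrum lie in $[\mu,L]$, let $\kappa=L/\mu\ge10^4$, and let the first steplength lie in $[1/L,1/\mu]$. Then, in every dimension $n\ge2$, the worst relative objective error after $k\ge2$ steps is $\kappa^2[(\kappa-1)/(\kappa+1)]^{2k}$, up to absolute constants. Next, we consider twice continuously differentiable functions whose Hessian at a minimizer has such a spectrum, under a mild restriction on the backtracking parameters. With a memory of $(\kappa/2)\ln\kappa+O(\kappa)$, every run that converges to the minimizer rejects only finitely many BB steps. For $n\ge3$ and every memory between $2$ and $(\kappa/2)\ln\kappa-2\kappa$, we construct such a run with infinitely many rejections.

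**Key Words.** Unconstrained optimization, nonmonotone line search, Barzilai–Borwein method, Lyapunov function, Q-linear convergence, worst-case complexity.

## 1. Introduction

One of the main uses of the nonmonotone line search of Ref. 1 is to globalize the gradient method of Barzilai and Borwein (Ref. 2), as proposed by Raydan (Ref. 3). The line search compares each trial value with the largest of the last $M$ function values. The aim of this paper is to find how large the memory $M$ must be if the line search is to stop interfering with the method.

Let the problem be
$$\min f(x),\qquad x\in R^n, \tag{1}$$
and write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$. A gradient method stops if $g_k=0$, and otherwise sets
$$x_{k+1}=x_k-\alpha_kg_k. \tag{2}$$
Given $x_0$ and $\bar\alpha_0>0$, the *BB method* takes $\alpha_k=\bar\alpha_k$, where
$$\bar\alpha_k=s_{k-1}^Ts_{k-1}/s_{k-1}^Ty_{k-1},\qquad k\ge1. \tag{3}$$
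The *global BB method* uses $\bar\alpha_k$ as a trial steplength. If this is undefined or lies outside a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$, it is first replaced by a point of that interval. Then $\alpha_k=\sigma^h\bar\alpha_k$, where $\sigma\in(0,1)$ and $h\ge0$ is the least integer for which
$$f(x_k-\alpha_kg_k)\le\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j})-\delta\alpha_k\|g_k\|^2. \tag{4}$$
We call iteration $k$ a *rejection* if $h>0$. Our results hold equally for the modified line search of Dai (Ref. 4), which uses (4) for $h=0$ and the Armijo condition, that is, (4) with $M=1$, for $h>0$.

Theorem 3.2 of Ref. 4 shows, for uniformly convex functions, that a gradient-related method satisfies (4) from iteration $M$ on, for some $M$, if it has a Q-linearly convergent subsequence with bounded gaps. Dai inferred that the line search may accept all BB steps near a minimizer with positive-definite Hessian. That argument leaves the size of $M$ open for the BB method. It also concerns the unmodified sequence, whereas the global BB method may keep shortening its steps. In computations, the BB method can increase $f$ by many orders of magnitude, and the line search can degrade it; see Ref. 5.

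For strictly convex quadratics, convergence of the BB method was proved in Ref. 6 and R-linear convergence in Ref. 7; see Ref. 8 for Hilbert spaces. Reference 9 obtained the factor $1-1/\kappa$, where $\kappa$ is the condition number. Yang and Yuan (Ref. 10) showed that the worst asymptotic factor is $q=(\kappa-1)/(\kappa+1)$, with $\|g_k\|\le C(q+\varepsilon)^k\|g_0\|$ for a constant $C$ depending on $\varepsilon$ and the matrix. The memory, however, is governed by the constant in front of the geometric factor. We know of no earlier bound on this constant that is polynomial in $\kappa$ and independent of $n$.

Throughout, $x^*$ is a stationary point, the spectrum of $A=\nabla^2f(x^*)$ lies in $[\mu,L]\subset(0,\infty)$, and
$$\kappa=L/\mu,\qquad q=(\kappa-1)/(\kappa+1),\qquad \Delta_k=f(x_k)-f(x^*). \tag{5}$$
We assume that
$$0<\delta<1/2,\qquad\sigma(1-\delta)\ge0.49,\qquad\alpha_{\min}<1/L,\qquad\alpha_{\max}>1/\mu. \tag{6}$$
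This admits the values $\sigma=0.5$ and $\delta=10^{-3}$ used in Ref. 4. For quadratic functions, we assume also that $\bar\alpha_0\in[1/L,1/\mu]$. The symbols $c_1,c_2,\ldots$ denote absolute constants not smaller than one.

The results are of three kinds. First, for quadratics, we exhibit a norm of the pair $(x_k-x^*,x_{k+1}-x^*)$ that contracts at every iteration. For $\kappa\ge10^4$, we deduce that $\Delta_k\le c_2\kappa^2q^{2k}\Delta_0$, with or without the line search (Section 2). Second, we show that the BB method attains this bound up to a constant, and that the memory needed on quadratics lies between
$$M^-=(\kappa/2)\ln\kappa-2\kappa\quad\text{and}\quad M^+=(\kappa/2)\ln\kappa+c_3\kappa \tag{7}$$
(Section 3). Third, for $C^2$ functions with $n\ge3$ and $\kappa\ge10^4$, we show that the same threshold decides whether a run converging to $x^*$ can have infinitely many rejections (Section 4). Section 5 contains some discussion.

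Several ingredients have predecessors. The $A^{-1}$-norm of the error was used by Raydan and Svaiter (Ref. 11) for a method that takes each Cauchy step twice. A squared error plus half a squared step occurs in the Lyapunov function of Malitsky and Mishchenko (Ref. 12) for a different steplength. Inequality (21) below adapts the monotone product of the two extreme gradient components found by Yang and Yuan (Ref. 13). The two-dimensional recurrence (25) goes back to Ref. 2. Comparison with the quadratic model over a fixed number of iterations is used in Ref. 14.

## 2. Analyses of the BB Method for Quadratic Functions

In this section and the next, $f$ is a quadratic with Hessian $A$. Let $\lambda_i$ be the eigenvalues of $A$, and let $g_k^{(i)}$ be the components of $g_k$ in an orthonormal eigenbasis. Put $\rho_k=g_k^TAg_k/\|g_k\|^2$. Then
$$g_{k+1}^{(i)}=(1-\alpha_k\lambda_i)g_k^{(i)},\qquad\bar\alpha_{k+1}=1/\rho_k.$$
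With $\|x\|_{A^{-1}}^2=x^TA^{-1}x$, define
$$V_k=\|x_{k+1}-x^*\|_{A^{-1}}^2+\tfrac12\|x_{k+1}-x_k\|_{A^{-1}}^2. \tag{8}$$
In the eigenbasis,
$$V_k=\sum_iV_k^{(i)},\qquad V_k^{(i)}=\lambda_i^{-3}\psi(\alpha_k\lambda_i)(g_k^{(i)})^2,\qquad\psi(u)=(1-u)^2+u^2/2. \tag{9}$$
Note that $\psi\ge1/3$. We begin with a polynomial inequality.

**Lemma 2.1.** For $u,t\ge0$, let
$$D(u,t)=\psi(u)-(1-u)^2\psi(t)+\tfrac12(3u^2+t^2)\,t\,(t-1). \tag{10}$$
Then,
$$D(u,t)\ge t\psi(u)/4. \tag{11}$$
If $t\le1/5$, then also
$$D(u,t)\ge2t(1-t)\psi(u). \tag{12}$$

**Proof.** Expanding (10) gives
$$2D=(1+t)u^2-2t(4-3t)u+t(4-3t-t^2+t^3).$$
Hence,
$$8D-2t\psi(u)=(4+t)u^2-4t(7-6t)u+2t[7-6t-2t^2(1-t)]. \tag{13}$$
If $t\ge7/6$, all coefficients of this quadratic in $u$ are nonnegative, because
$$7-6t-2t^2(1-t)=1+2(t-1)(t^2-3)\ge1+4(t-1)(t-2)=(2t-3)^2.$$
If $t\le7/6$, its discriminant is nonpositive provided that
$$(7-6t)(4-13t+12t^2)\ge2t^2(1-t)(4+t).$$
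Now $4-13t+12t^2=(2-13t/4)^2+23t^2/16$. For $1\le t\le7/6$, the left side is therefore nonnegative, while the right side is nonpositive. For $t\le1$, the left side is at least $(161/16)t^2(1-t)$ and the right side is at most $10t^2(1-t)$. This proves (11).

Finally,
$$D-2t\psi(u)=\tfrac12(1-5t)u^2-\tfrac32t^2(1-2u)-\tfrac12t^3(1-t).$$
Let $t\le1/5$. Since $1-2u\le\psi(u)$ and $1\le3\psi(u)$, the right side is at least $-\tfrac32t^2(1+t)\psi(u)\ge-2t^2\psi(u)$. This proves (12). □

The next theorem shows that the BB method is monotone in the measure (8), and stays so when its steps are shortened.

**Theorem 2.1.** Suppose that $f$ is a quadratic whose Hessian has its spectrum in $[\mu,L]$. Consider any method (2) with positive steplengths. If $g_k,g_{k+1}\ne0$ and $\alpha_{k+1}\le\max\{1/\rho_k,1/\rho_{k+1}\}$, then
$$V_{k+1}\le(1-\mu\alpha_{k+1}/4)V_k. \tag{14}$$
In particular, the BB method satisfies $V_{k+1}\le[1-1/(4\kappa)]V_k$.

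**Proof.** Put $u=\alpha_k\lambda_i$ and $t=\alpha_{k+1}\lambda_i$ in (10), and multiply by $\lambda_i^{-3}(g_k^{(i)})^2$. We obtain
$$V_{k+1}^{(i)}=V_k^{(i)}-\lambda_i^{-3}D(\alpha_k\lambda_i,\alpha_{k+1}\lambda_i)(g_k^{(i)})^2+b_k(\alpha_{k+1}\lambda_i-1)(g_k^{(i)})^2, \tag{15}$$
where
$$b_k=\tfrac12(3\alpha_k^2+\alpha_{k+1}^2)\alpha_{k+1}.$$
The weight $\lambda_i^{-3}$ makes $b_k$ independent of $i$. Thus, the last terms of (15) sum to $b_k(\alpha_{k+1}\rho_k-1)\|g_k\|^2$. If $\alpha_{k+1}\le1/\rho_k$, this is nonpositive, and (14) follows from (11).

If $\alpha_{k+1}\le1/\rho_{k+1}$, apply the same argument with $(g_k,\alpha_k)$ replaced by $(g_{k+1},0)$. It gives
$$V_{k+1}\le(1-\mu\alpha_{k+1}/4)\|x_{k+1}-x^*\|_{A^{-1}}^2,$$
which implies (14). □

If iteration $k$ is a rejection, then $\alpha_k/\sigma$ violates the Armijo condition. For a quadratic, this means that $\alpha_k>2\sigma(1-\delta)/\rho_k$. By (6), both the BB method and the global BB method, with any $M$, therefore satisfy
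$$0.98/L\le\alpha_0\le1/\mu,\qquad0.98\min\{1/\rho_{k-1},1/\rho_k\}\le\alpha_k\le1/\rho_{k-1},\quad k\ge1. \tag{16}$$
These conditions imply $0.98/L\le\alpha_k\le1/\mu$ for all $k$. So, they remain valid if any iterate is regarded as the starting point.

To pass from $V_k$ to function values, let
$$E_k=\max\{\Delta_k,\ \Delta_{k+1}+\tfrac12\alpha_k\|g_k\|^2\}.$$
We have $\Delta_k=\tfrac12\sum_i\lambda_i^{-1}(g_k^{(i)})^2$ and $\max\{1,(1-u)^2+u\}\le3\psi(u)$. Also, $\psi(\alpha_k\lambda_i)\le\tfrac32(\lambda_i/\mu)^2$ by the convexity of $\psi$. It follows that
$$E_k\le\tfrac32L^2V_k,\qquad V_k\le3\Delta_k/\mu^2. \tag{17}$$
Under (16), Theorem 2.1 now gives, for every $\kappa$ and $n$,
$$E_k\le\tfrac92\kappa^2[1-1/(5\kappa)]^k\Delta_0. \tag{18}$$
To find the leading term of the memory, we need the exact geometric factor.

**Theorem 2.2.** Suppose that $f$ is a quadratic whose Hessian has its spectrum in $[\mu,L]$, with $\kappa\ge10^4$. Consider any method (2) whose steplengths $\alpha_0,\ldots,\alpha_k$ satisfy (16). Then,
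$$V_k\le c_1q^{2k}V_0,\qquad E_k\le c_2\kappa^2q^{2k}\Delta_0. \tag{19}$$

**Proof.** By (17), it suffices to prove the first inequality. Scale $f$ so that $\mu=1$ and $L=\kappa$. Define
$$\tau_j=\min\{\alpha_j,1/50\},\qquad\omega_j=1-\tau_j,\qquad X_j=\omega_0\cdots\omega_{j-1}/q^j,\qquad X_0=1.$$

*Step 1.* We show that
$$V_k\le c_4\,q^{2(k-l)}(X_k/X_l)^2V_l,\qquad0\le l\le k. \tag{20}$$
Let
$$m_j=\sum_{\lambda_i<3/2}(g_j^{(i)})^2,\qquad H_j=\sum_{\lambda_i\ge3/2}V_j^{(i)}.$$
For $\lambda_i<3/2$, we have $-1/2\le1-\alpha_j\lambda_i\le\omega_j$. Hence, $m_{j+1}\le\omega_j^2m_j$.

For $\lambda_i\ge3/2$, the number $t=\alpha_{j+1}\lambda_i$ is at least $3\tau_{j+1}/2$. Using (12) if $t\le1/5$ and (11) otherwise, we get $D(u,t)\ge\tfrac52\tau_{j+1}\psi(u)$. Moreover, $b_j\le2\alpha_{j+1}\le100\tau_{j+1}$, and $\alpha_{j+1}\rho_j\le1$ implies
$$\sum_{\lambda_i\ge3/2}(\alpha_{j+1}\lambda_i-1)(g_j^{(i)})^2\le m_j.$$
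Summing (15) over $\lambda_i\ge3/2$ therefore yields
$$H_{j+1}\le(\omega_{j+1}^2-\tau_{j+1}/2)H_j+100\tau_{j+1}m_j.$$
Put $B_j=\max\{H_j,210\omega_j^2m_j\}$. Since $\omega_j\ge0.98$, we have $100m_j\le B_j/2$, and so $B_{j+1}\le\omega_{j+1}^2B_j$. The quantity $V_j-H_j$ lies between $8m_j/81$ and $3m_j/2$. Thus, $B_j$ and $V_j$ agree up to absolute factors, and (20) follows.

*Step 2.* We show that
$$|1-\alpha_j\lambda|\,\omega_j^{\lambda}\le q^{1+\lambda},\qquad\kappa/4\le\lambda\le\kappa. \tag{21}$$
As $\ln(1/q)\le2/(\kappa-1)$, the right side is at least $\exp(-2.01\lambda/\kappa)$. There are three cases.

If $\alpha_j\le1/\lambda$, then $\omega_j=1-\alpha_j$. Since $\alpha_j\ge0.98/\kappa$, the left side is at most
$$\exp[-2\alpha_j\lambda-(\alpha_j\lambda)^2/2]\le\exp(-2.08\lambda/\kappa).$$

If $1/\lambda\le\alpha_j\le1/50$, the left side is $(\alpha_j\lambda-1)(1-\alpha_j)^\lambda$. On $[1/\lambda,1]$, this expression is largest at $\alpha_j=2/(\lambda+1)$. Its value there is $[(\lambda-1)/(\lambda+1)]^{1+\lambda}\le q^{1+\lambda}$.

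If $\alpha_j\ge1/50$, the left side is at most $\kappa e^{-\kappa/200}<e^{-3}$.

So, (21) holds. Multiplying over $j$, we get
$$|g_l^{(i)}|\le q^lX_l^{-\lambda_i}|g_0^{(i)}|,\qquad\text{if }\lambda_i\ge\kappa/4. \tag{22}$$

*Step 3.* If $X_k\le4$, the theorem follows from (20) with $l=0$. Otherwise, let $j$ be the first index at which the maximum of $X_0,\ldots,X_k$ is attained. This sequence grows by a factor of at most $1/q<1.001$ per step. Hence, $j\ge2$, and both $X_{j-1}$ and $X_{j-2}$ are at least $X_k/2>2$.

Since $X_j>X_{j-1}$, we have $\omega_{j-1}>q$, and so $\alpha_{j-1}<2/\kappa$. By (16), $\rho_l>0.49\kappa$ for some $l\in\{j-2,j-1\}$. Consequently, the components with $\lambda_i\ge\kappa/4$ carry at least one fifth of $\|g_l\|^2$. By (17), (22), and $\|g_0\|^2\le3\kappa^3V_0$,
$$V_l\le\tfrac32\|g_l\|^2\le\tfrac{15}{2}\,q^{2l}\,2^{-\kappa/2}\|g_0\|^2\le23\kappa^32^{-\kappa/2}q^{2l}V_0\le q^{2l}V_0.$$
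Substituting this and $X_k/X_l\le2$ into (20) completes the proof. □

## 3. Relations between Memory and Condition Number

The bound (19) is attained in two variables. The method can imitate the slowest run of steepest descent for as long as we wish, and then increase the objective error by a factor of order $\kappa^2$.

**Lemma 3.1.** Let $A=\operatorname{diag}(1,\kappa)$, with $\kappa\ge10^4$. For every $K\ge2$, there exist $x_0\ne x^*$ and $\bar\alpha_0\in(1/\kappa,1)$ such that the BB method satisfies
$$\Delta_K\ge\kappa^2q^{2(K-j)}\Delta_j/60,\qquad0\le j<K. \tag{23}$$

**Proof.** Put $r_j=(g_j^{(2)}/g_j^{(1)})^2$ and $v_j=\ln r_j$. Then, $\rho_j=(1+\kappa r_j)/(1+r_j)$. Represent the first steplength in the same form, $1/\bar\alpha_0=(1+\kappa r_{-1})/(1+r_{-1})$. For $j\ge0$, we have
$$1-\alpha_j=\frac{\kappa-1}{\kappa+1/r_{j-1}},\qquad1-\kappa\alpha_j=-\frac{\kappa-1}{1+\kappa r_{j-1}}, \tag{24}$$
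and hence
$$v_{j+1}=v_j-2v_{j-1}. \tag{25}$$
Every real solution of (25) arises from some starting data. With $\ell=\ln\kappa$, choose the one for which $v_{K-3}=v_{K-2}=-\ell$. Then,
$$v_{K-5}=\ell/2,\qquad v_{K-4}=0,\qquad v_{K-1}=\ell,\qquad v_K=3\ell.$$
Since $v_j=(v_{j+1}-v_{j+2})/2$, we have $|v_j|\le\ell/2$ for $j\le K-4$. The form $v_{j+1}^2-v_jv_{j+1}+2v_j^2$ doubles at each step and is at least $7v_j^2/4$. Thus,
$$v_{K-3-i}^2\le(8/7)\ell^22^{-i},\qquad\sum_{j\le K-4}|v_j|\le3\ell. \tag{26}$$
By (24),
$$1-\alpha_j\ge q\exp(-|v_{j-1}|/\sqrt\kappa),\qquad j\le K-3,$$
while $1-\alpha_j\ge q/2$ for $j=K-2,K-1$. As $\exp(-3\ell/\sqrt\kappa)\ge3/4$, it follows that
$$|g_K^{(1)}|\ge(3/16)\,q^{K-j}|g_j^{(1)}|,\qquad0\le j<K.$$
Finally, $\Delta_j=\tfrac12(g_j^{(1)})^2(1+r_j/\kappa)$. This is at most $(g_j^{(1)})^2$ for $j<K$, and at least $\tfrac12\kappa^2(g_K^{(1)})^2$ for $j=K$. Hence, (23) holds. □

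The example extends to any $n\ge2$ by adding variables with zero initial error. Together with Theorem 2.2, it shows that the worst value of $\Delta_k/\Delta_0$ for the BB method lies between $\kappa^2q^{2k}/60$ and $c_2\kappa^2q^{2k}$, for all $k\ge2$ and $\kappa\ge10^4$.

Now fix $c_3=1+\tfrac14\ln(2c_2)$ in (7). Since $2/\kappa\le\ln(1/q)\le2/(\kappa-1)$, we have for $\kappa\ge10^4$ that
$$c_2\kappa^2q^{2(M-1)}\le1/2\ \text{ if }M\ge M^+,\qquad\kappa^2q^{2M}>60\ \text{ if }M\le M^-. \tag{27}$$

**Theorem 3.1.** Suppose that $\kappa\ge10^4$ and that (6) holds. Consider the global BB method, with $\bar\alpha_0\in[1/L,1/\mu]$, for quadratics whose Hessian has its spectrum in $[\mu,L]$.

(i) If $M\ge M^+$, then no iteration $k\ge M-1$ is a rejection.

(ii) If $M\le M^-$ and $n\ge2$, there is such a quadratic with the following property. For every $k_0$, there are starting data for which the first $k_0$ trial steplengths satisfy the Armijo condition, and yet a later iteration is a rejection.

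**Proof.** (i) Starting from $x_{k-M+1}$, the steplengths $\alpha_{k-M+1},\ldots,\alpha_{k-1},\bar\alpha_k$ satisfy (16). By (19) and (27),
$$f(x_k-\bar\alpha_kg_k)-f(x^*)+\delta\bar\alpha_k\|g_k\|^2\le\Delta_{k-M+1}/2.$$
Thus, $\bar\alpha_k$ satisfies (4).

(ii) Scale so that $\mu=1$, and take the data of Lemma 3.1 with $K\ge M$. By (23) and (27), the BB method has $\Delta_K>\max_{K-M\le j<K}\Delta_j$. So, the line search makes a rejection at iteration $K-1$ or earlier. On the other hand, (26) shows that $\bar\alpha_j\rho_j\to1$ as $K-j\to\infty$. The Armijo condition reads $\bar\alpha_j\rho_j\le2(1-\delta)$, and so it holds for all $j<k_0$ when $K$ is large. □

## 4. Nonmonotone Line Search for General Functions

Theorem 2.2 allows shortened steps. It can therefore be applied to the global BB method near a minimizer without knowing beforehand that the rejections stop.

**Theorem 4.1.** Suppose that $f$ is twice continuously differentiable near a stationary point $x^*$, and that $\nabla^2f(x^*)$ has its spectrum in $[\mu,L]$. Let $\kappa\ge10^4$ and let (6) hold. Consider any infinite run of the global BB method that converges to $x^*$.

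(i) For every $M\ge1$, we have $\limsup_{k\to\infty}\Delta_k^{1/k}\le q^2$.

(ii) If $M\ge M^+$, the number of rejections is finite.

**Proof.** Take $x^*=0$. For large $k$, we have $\Delta_k>0$ and
$$g_k=Ax_k+o(\|x_k\|),\qquad y_k=As_k+o(\|s_k\|).$$
In particular, all limit points of $\bar\alpha_k$ lie in $[1/L,1/\mu]$, and the safeguard is eventually inactive. Let $\bar E_k$ be the value that $E_k$ would have if the steplength $\bar\alpha_k$ were taken. We claim that, for each fixed $N\ge1$,
$$\limsup_{k\to\infty}\bar E_{k+N}/\Delta_k\le c_2\kappa^2q^{2N}. \tag{28}$$

Choose a subsequence that realizes the upper limit. Refine it so that
$$x_k/\|x_k\|\to\hat x_0,\qquad\alpha_{k+j}\to\hat\alpha_j\quad(0\le j<N),\qquad\bar\alpha_{k+N}\to\hat\alpha_N.$$
Then $x_{k+j}/\|x_k\|\to\hat x_j$ for $j\le N$, where $\hat x_{j+1}=(I-\hat\alpha_jA)\hat x_j$. By Taylor's theorem, the ratio in (28) tends to the ratio $E_N/\Delta_0$ of this limiting sequence for the quadratic $\tfrac12x^TAx$.

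If $\hat x_N=0$, that ratio is zero. Otherwise, $\hat x_0,\ldots,\hat x_N$ are all nonzero. Let $\hat\rho_j$ be the Rayleigh quotient of $A$ at $A\hat x_j$. Since $s_k$ is parallel to $g_k$, we have $\bar\alpha_{k+j+1}\to1/\hat\rho_j$. If iteration $k+j$ is a rejection, the failure of the Armijo condition gives $\alpha_{k+j}\ge0.98/\hat\rho_j-o(1)$. So, the limiting steplengths satisfy (16), and (28) follows from Theorem 2.2.

By (28), $\limsup\Delta_k^{1/k}\le(c_2\kappa^2)^{1/N}q^2$. Letting $N\to\infty$ proves (i). For (ii), take $N=M-1$. By (27)–(28), $\bar E_k<\Delta_{k-M+1}$ for all large $k$, so that $\bar\alpha_k$ satisfies (4). □

If $f$ is uniformly convex with a Lipschitz continuous gradient, then every run converges to $x^*$, because Theorem 2.1 of Ref. 4 gives $g_k\to0$. The rate in Theorem 3.1 of Ref. 4 deteriorates as $M$ grows. The bound in (i) does not depend on $M$.

Theorem 3.1(ii) produces one late rejection. To show that Theorem 4.1(ii) is sharp, we need infinitely many in a single run. A third variable makes this possible.

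**Theorem 4.2.** Suppose that $\kappa\ge10^4$, $n\ge3$, $2\le M\le M^-$, and that (6) holds. Then there exists a uniformly convex $C^2$ function, whose Hessian at the minimizer $x^*$ has extreme eigenvalues $\mu$ and $L$, for which some run of the global BB method converges to $x^*$ and has infinitely many rejections.

**Proof.** It suffices to treat $n=3$ and $\mu=1$. Let
$$\theta=(\kappa+1)/2,\qquad A=\operatorname{diag}(1,\theta,\kappa),\qquad Q(x)=\tfrac12x^TAx,$$
and let $\Pi$ be the plane spanned by the coordinate vectors $e_1$ and $e_3$. We shall add small perturbations to $Q$.

*Step 1: States in the plane.* The state of an iterate in $\Pi$ is the pair $(\bar\alpha,r)\in(1/\kappa,1)\times(0,\infty)$, where $\bar\alpha$ is its trial steplength and $r=(g^{(3)}/g^{(1)})^2$. For the function $Q$, an iteration with $h$ reductions acts by
$$(\bar\alpha,r)\mapsto\left(\frac{1+r}{1+\kappa r},\ r\,\frac{(1-\kappa\sigma^h\bar\alpha)^2}{(1-\sigma^h\bar\alpha)^2}\right). \tag{29}$$
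Call a state *regular* if no finite composition of these maps leads from it to $r=0$ or $r=1$. Each map is rational, and its Jacobian determinant is not identically zero. So, preimages of null sets are null, and almost every state is regular.

Call a state *critical* if the BB method for $Q$, started from it, has $\Delta_K>\max_{K-M\le j<K}\Delta_j$ for some $K\ge M$. Critical states form an open set. From a critical state, the line search on $Q$ must make a rejection, whatever the earlier function values were.

Every nonzero solution of (25) has the form
$$v_j=R\,2^{j/2}\cos(j\phi+\phi_0),\qquad R>0,\qquad\phi=\arctan\sqrt7<\pi/2. \tag{30}$$
Hence, in Lemma 3.1, $v_{-1}$ tends to zero as $K\to\infty$ and is positive for infinitely many $K$. Therefore, there are regular critical states for which $1/\bar\alpha-\theta$ is positive and arbitrarily small.

*Step 2: The induction.* Fix a smooth function $\chi$ that equals one near the origin and vanishes outside the unit ball. A *bump* with center $p$, radius $\eta<\|p\|$, and slope $d$ is the function
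$$\chi((x-p)/\eta)\,d^T(x-p).$$
It vanishes near the origin. At $p$, it leaves the function value unchanged and adds $d$ to the gradient. Its Hessian has norm $O(\|d\|/\eta)$.

Suppose that $f$ is $Q$ plus finitely many bumps. Suppose also that the run reaches a regular state in $\Pi$, and that from then on its iterates and trial points avoid the supports of the bumps. This holds initially for $f=Q$ and regular starting data. If the run has infinitely many rejections, we are done. Otherwise, we shall add two bumps with arbitrarily small Hessians. They will preserve these hypotheses, keep all existing rejections, and create a new one.

After the last rejection, $v_j=\ln r_j$ obeys (25), and it is nonzero by regularity. In (30), the angle $(k-1)\phi+\phi_0$ lies in $[\pi-\phi,\pi]$ modulo $2\pi$ for infinitely many $k$. Along these $k$, both $r_{k-1}$ and $r_k$ tend to zero. Thus, the directions of $x_{k-1}$ and $x_k$ approach the $e_1$-axis. Also, $x_k\to0$ by (18).

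*Step 3: The first bump.* For a large $k$ of this kind, put
$$z=\|x_k\|^2e_2,\qquad a=g_{k-1}^Tx_{k-1}/\|g_{k-1}\|^2,\qquad\tilde g=(x_k-z)/a.$$
Then $a\to1$ and $\tilde g-Ax_k=o(\|x_k\|)$. Add the bump with center $x_k$, radius $\|x_k\|/(4\kappa)$, and slope $\tilde g-Ax_k$. Its Hessian tends to zero as $k$ grows.

This bump does not affect the run before $x_k$. Indeed, in the final planar part of the run, the first coordinate decreases in modulus at every step, and $\alpha_{k-1}\ge1/\kappa$. So, the earlier iterates of that part satisfy $|x_j^{(1)}|\ge(1+1/\kappa)|x_k^{(1)}|$ and lie outside the support. The remaining iterates and the rejected trial points form a fixed finite set, which misses the support for large $k$.

Since $s_{k-1}$ is parallel to $g_{k-1}$, we have $s_{k-1}^Tx_{k-1}=a\,s_{k-1}^Tg_{k-1}$. With $s_{k-1}^Tz=0$, this gives
$$s_{k-1}^T(\tilde g-g_{k-1})=\|s_{k-1}\|^2/a.$$
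So, the new trial steplength at $x_k$ is $a$, and the trial point is $z$. It is accepted for large $k$, because $Q(z)=o(Q(x_k))$, $a\|\tilde g\|^2=(2+o(1))Q(x_k)$, and $\delta<1/2$.

The trial steplength $a'$ at $z$ satisfies
$$1/a'=1/a+\theta\|z\|^2/\|z-x_k\|^2\to1.$$
The next trial point $z'=(1-a'\theta)z$ is thus a negative multiple of $z$. It is accepted, since $M\ge2$ and $\|z\|=o(\|x_k\|)$. Now fix $k$.

*Step 4: The second bump.* For a small $w\in\Pi$, add the bump with center $z'$, radius $\|z'\|/2$, and slope $-\theta w$. If $k$ was taken large enough, its support contains no earlier iterate or trial point. Its Hessian tends to zero with $w$.

The gradient at $z'$ becomes $\theta(z'-w)$. Since $z'-z$ is orthogonal to $w$, the trial steplength at $z'$ is $1/\theta$, and the trial point is $w$. For small $w$, it is accepted because $\delta<1/2$. The trial steplength at $w$ is then given by
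$$1/\bar\alpha=\theta+w^TAw/(\|w\|^2+\|z'\|^2). \tag{31}$$
The direction of $w$ prescribes $r$ freely. By (31), its length then prescribes any sufficiently small positive value of $1/\bar\alpha-\theta$. By Step 1, we can choose $w$ arbitrarily small so that its state is regular and critical.

By (18), all later iterates and trial points have norm at most a constant, depending only on $\kappa$, times $\|w\|$. For small $w$, they therefore avoid all bumps and stay in $\Pi$. The hypotheses of Step 2 hold again, and there is a new rejection.

*Step 5: The limit.* In round $l=1,2,\ldots$, keep the sum of the two Hessian norms below $2^{-l-1}$. If the construction never stops, the series of bumps converges in $C^2$ on bounded sets, since each bump vanishes near the origin. In either case, the resulting function satisfies
$$\nabla f(0)=0,\qquad\nabla^2f(0)=A,\qquad\|\nabla^2f(x)-A\|\le1/2\quad\text{for all }x.$$
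Each round leaves the run unchanged up to its last existing rejection. Hence, the final run has infinitely many rejections. Since $f$ is uniformly convex with a Lipschitz continuous gradient, the run converges to the origin. □

## 5. Discussion and Conclusions

We have shown that, on strictly convex quadratics, the BB method decreases the quantity (8) at every iteration. The factor $\kappa^2$ in its worst-case objective error is the cost of passing between this quantity and $f$. At the slowest rate $q^2$, about $(\kappa/2)\ln\kappa$ iterations are needed to recover that factor, and this is the memory that the line search requires. Under (6), the eventual acceptance suggested in Ref. 4 thus holds with a memory that does not depend on the dimension. No fixed $M\ge2$ guarantees it for all uniformly convex $C^2$ functions of three or more variables.

The condition number need not be known in order to use Theorem 4.1. The proof of (28) requires of the reference value in (4) only that it be at least $f(x_k)$. If $M$ is increased by one after each rejection, then a run as in that theorem has finitely many rejections, since otherwise $M$ would eventually exceed $M^+$.

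Theorem 2.1 covers every rule whose steplength never exceeds the larger of the BB and Cauchy steplengths. This includes the short BB steplength $s_{k-1}^Ty_{k-1}/y_{k-1}^Ty_{k-1}$ and any alternation between the two BB formulas. For the short steplength, the proofs of Section 2 may also be applied to the vectors $A^{1/2}g_k$. They then give (14) with the Euclidean norm in (8).

Our lower bounds are worst-case statements. They use specially chosen starting data, and they do not say what memory suffices for a typical start. The function of Theorem 4.2 is only shown to be $C^2$ at its minimizer. We do not know whether infinitely many rejections can occur at this scale of memory for a quadratic. The numbers $10^4$ and $0.49$ were chosen for convenience in the proofs and have not been optimized.

## References

1. GRIPPO, L., LAMPARIELLO, F., and LUCIDI, S., *A Nonmonotone Line Search Technique for Newton's Method*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 707–716, 1986.
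2. BARZILAI, J., and BORWEIN, J. M., *Two-Point Step Size Gradient Methods*, IMA Journal of Numerical Analysis, Vol. 8, pp. 141–148, 1988.
3. RAYDAN, M., *The Barzilai and Borwein Gradient Method for the Large Scale Unconstrained Minimization Problem*, SIAM Journal on Optimization, Vol. 7, pp. 26–33, 1997.
4. DAI, Y. H., *On the Nonmonotone Line Search*, Journal of Optimization Theory and Applications, Vol. 112, pp. 315–330, 2002.
5. FLETCHER, R., *On the Barzilai–Borwein Method*, Optimization and Control with Applications, Springer, New York, pp. 235–256, 2005.
6. RAYDAN, M., *On the Barzilai and Borwein Choice of Steplength for the Gradient Method*, IMA Journal of Numerical Analysis, Vol. 13, pp. 321–326, 1993.
7. DAI, Y. H., and LIAO, L. Z., *R-Linear Convergence of the Barzilai and Borwein Gradient Method*, IMA Journal of Numerical Analysis, Vol. 22, pp. 1–10, 2002.
8. AZMI, B., and KUNISCH, K., *Analysis of the Barzilai–Borwein Step-Sizes for Problems in Hilbert Spaces*, Journal of Optimization Theory and Applications, Vol. 185, pp. 819–844, 2020.
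9. LI, D., and SUN, R., *On a Faster R-Linear Convergence Rate of the Barzilai–Borwein Method*, arXiv:2101.00205, 2021.
10. YANG, S., and YUAN, Y. X., *The Sharp Worst-Case Asymptotic Rate of the Barzilai–Borwein Method in $R^d$ and Hilbert Spaces*, arXiv:2608.07839, 2026.
11. RAYDAN, M., and SVAITER, B. F., *Relaxed Steepest Descent and Cauchy–Barzilai–Borwein Method*, Computational Optimization and Applications, Vol. 21, pp. 155–167, 2002.
12. MALITSKY, Y., and MISHCHENKO, K., *Adaptive Gradient Descent without Descent*, Proceedings of the 37th International Conference on Machine Learning, PMLR, Vol. 119, pp. 6702–6712, 2020.
13. YANG, S., and YUAN, Y. X., *Lyapunov Functions and R-Linear Convergence for Quadratic Barzilai–Borwein Dynamics*, arXiv:2609.12084, 2026.
14. DAI, Y. H., HAGER, W. W., SCHITTKOWSKI, K., and ZHANG, H., *The Cyclic Barzilai–Borwein Method for Unconstrained Optimization*, IMA Journal of Numerical Analysis, Vol. 26, pp. 604–627, 2006.
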